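\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ehor}{e_{\mathrm{hor}}}
\newcommand{\evar}{e_{\mathrm{var}}}

\title{A Sharp Finite-Variance Threshold in Time-Inconsistent Optimal Stopping of Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Miller's control approach to maximizing $\E[f(W_\tau)]+g(\E[\tau])$ admits only stopping times of finite variance. We find the limits of this restriction for Brownian motion in dimension $d\geq 2$. Suppose that $f$ and $g$ are continuous, that $-A|x|^2-C\leq f\leq C$, and that $g$ decreases at rate at least $c>0$. For $p>1$, optimal stopping times have a finite $p$-th moment for all such data if and only if $(p-1)(2p+d)A<c$. The threshold for finite variance is therefore $c>(d+4)A$. In the same class, we find the sharp worst-case exponents for the loss caused by bounding the horizon or the second moment. We also construct a payoff whose auxiliary value function is an explicit smooth solution of the Hamilton-Jacobi-Bellman equation, but which has no optimal square-integrable control for any positive value of $\E[\tau]$ and any starting point outside a set of density zero. Finally, under Miller's own growth condition and a positive net cost of time, the heaviest possible tail of an optimal time is $\exp(-It^{1/3})$ on the logarithmic scale, and we compute the best constant $I$.
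\end{abstract}

\section{Introduction}\label{Sec:Intro}

A stopping problem is typically time-inconsistent when its objective depends non-linearly on an expectation. Miller \cite{Miller} showed how to recover dynamic programming for the objective
\[\E^x[f(W_\tau)]+g(\E^x[\tau]),\]
where $W$ is a Brownian motion. Following Pedersen and Peskir \cite{PP}, he first fixes $y=\E^x[\tau]$. He then writes $\tau$ as the time at which a controlled process $dY=-dt+\alpha\cdot dW$, started from $y$, reaches zero. The controls are square-integrable, so the method sees exactly the stopping times of finite variance. Miller warns in a footnote that this restriction may destroy the existence of an optimal time, and he offers nearly optimal controls as a substitute. He also indicates extensions to several dimensions and to a finite horizon.

In this paper, we ask when the restriction discards the optimal times, and how large a nearly optimal control must then be. We assume that waiting has a positive marginal cost. On the line, optimal times then have exponential moments and nothing is lost. In dimension $d\geq2$, there is a sharp threshold. If $-A|x|^2-C\leq f\leq C$ and $g$ decreases at rate at least $c$, then $c>(d+4)A$ forces every optimal time to have finite variance. If $c\leq(d+4)A$, there are smooth data in this class for which optimal times exist and all of them have infinite variance. We obtain the corresponding threshold for every moment, together with sharp rates of approximation. We also treat the narrower class of payoffs used in the PDE analysis of \cite{Miller}.

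The problem with $\E^x[\tau]$ fixed or bounded has been studied further by Ankirchner, Klein and Kruse \cite{AKK} and by Bayraktar and Yao \cite{BY}. These authors allow locally square-integrable controls, and prove a verification theorem and dynamic programming principles, respectively. In one dimension, Ankirchner, Kazi-Tani, Klein and Kruse \cite{AKKK} show that it suffices to stop in at most three points. We are not aware of an earlier criterion in higher dimensions which decides whether the larger class of controls is needed.

It is classical that the exit time from a cone can have finite mean and infinite variance (see \cite{Burkholder}), so the difficulty lies in finding the exact threshold. Our upper bound comes from a self-improvement property of exit times, in the spirit of Gehring's lemma \cite{Gehring}. If the expected exit time from an open set is at most $k|x|^2+C$, then the exit time has all moments of order $p>1$ with $(p-1)(2p+d)k<1$. The same bound on the process $Y$ alone does not imply this (Section \ref{Sec:Martingale}). The proof uses the symmetry of the Green function, through a strengthening of Agmon's estimate \cite{Agmon}. The closest result we know is the inequality of Rue{\ss} \cite[(2.5)]{Ruess2}, which says that adding a constant to a stationary ergodic potential is superadditive for the squared Lyapunov exponent. It rests on the variational formula of Schroeder \cite{Schroeder} and Rue{\ss} \cite{Ruess1}, and it has a one-dimensional relative in the work of Deift and Simon \cite{DS}. Our Lemma \ref{Lem:Agmon} is a finite-volume version which requires no stationarity. The use of a flow and the Cauchy-Schwarz inequality parallels their argument.

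The extremal sets are obtained by removing a small hole around each point of a lattice. That many small holes act as a killing potential is well known from \cite{RT,CM}. Van den Berg \cite{vdB} and Henrot, Lucardesi and Philippin \cite{HLP} used this effect to show that, for bounded expected exit times, the elementary lower bound on the principal eigenvalue is sharp. Our holes shrink at infinity, and we describe them through the Green function of the torus, which makes the stopping problem explicitly solvable. The exponent $1/3$ in our last theorem is familiar from the exit time of a parabola \cite{BDS}, and the variational problem behind the constant appears in the work of Lifshits and Shi \cite{LS}. Here we make no assumption on the shape of the continuation region.

The paper is organized as follows. Section \ref{Sec:Formulation} states the problem and summarizes the results. Section \ref{Sec:Upper} dominates optimal times by exit times and estimates the latter. Section \ref{Sec:Perforated} constructs the extremal sets, and Section \ref{Sec:Sharp} combines the two halves. Section \ref{Sec:Remarks} discusses the hypotheses and a consequence for plane domains.

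\section{Problem Formulation}\label{Sec:Formulation}

Let $W$ be a standard Brownian motion in $\R^d$ with its augmented natural filtration, started from $x$ under $\Prob^x$. For $p\geq1$, let $\T^p$ be the set of stopping times with $\E^x[\tau^p]<\infty$. By the Burkholder-Davis-Gundy inequalities,
\begin{equation}\label{Eqn:BDG}
\tau\in\T^p\iff\E^x\Big[\sup_{t\leq\tau}|W_t|^{2p}\Big]<\infty.
\end{equation}
Throughout, $f:\R^d\to\R$ and $g:[0,\infty)\to\R$ are continuous, and $f$ grows at most quadratically. For $\tau\in\T^1$, put
\[J[x,\tau]:=\E^x[f(W_\tau)]+g(\E^x[\tau]).\]

\begin{defn}
The value function and the auxiliary value function are
\[v(x):=\sup_{\tau\in\T^1}J[x,\tau],\qquad w(x,y):=\sup\left\{\E^x[f(W_\tau)]\mid\tau\in\T^1,\ \E^x[\tau]=y\right\}.\]
We call $\tau\in\T^1$ optimal if $J[x,\tau]=v(x)$.
\end{defn}

Clearly $v(x)=\sup_{y\geq0}[w(x,y)+g(y)]$. In \cite{Miller}, both suprema are taken over $\T^2$. This gives the same values, as one sees from \eqref{Eqn:BDG} by approximating $\tau$ with $\tau\wedge n+\E^x[(\tau-n)^+]$. By \cite[Lemma 1 and Section 5.1]{Miller}, the elements of $\T^2$ with mean $y$ are exactly the times
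\[\tau=\inf\Big\{t\geq0\ \Big|\ y-t+\int_0^t\alpha_s\cdot dW_s=0\Big\}\quad\text{with}\quad\E^x\int_0^\infty|\alpha_s|^2ds<\infty,\]
and then $\E^x[\tau^2]=y^2+\E^x\int_0^\tau|\alpha_s|^2ds$. The associated Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{Eqn:HJB}
w_y=\sup_{\alpha\in\R^d}\left[\tfrac12\Delta_xw+\alpha\cdot\nabla_xw_y+\tfrac12|\alpha|^2w_{yy}\right],\qquad w(\cdot,0)=f.
\end{equation}

\begin{defn}
The losses caused by a horizon $t$ and by a bound $M$ on the second moment are
\[\ehor(x,t):=v(x)-\sup_{\tau\leq t}J[x,\tau],\qquad\evar(x,M):=v(x)-\sup_{\E^x[\tau^2]\leq M}J[x,\tau].\]
\end{defn}

We consider two classes of data. In each, the constant $C$ is arbitrary.

\begin{assumption}[with parameters $A,c>0$]\label{Ass:Quad}
We have $-A|x|^2-C\leq f(x)\leq C$ for all $x$, and $y\mapsto g(y)+cy$ is non-increasing.
\end{assumption}

\begin{assumption}[with parameters $\beta\geq0$ and $\gamma,c>0$]\label{Ass:Lin}
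We have $\big|f(x)+\beta|x|^2\big|\leq\gamma|x|+C$ for all $x$, and $y\mapsto g(y)+(c-d\beta)y$ is non-increasing.
\end{assumption}

The condition on $f$ in Assumption \ref{Ass:Lin} is the growth condition of \cite{Miller}. Since $\E^x[|W_\tau|^2]=|x|^2+d\,\E^x[\tau]$, replacing $f$ by $f+\beta|\cdot|^2$ and $g(y)$ by $g(y)-d\beta y$ changes $J[x,\cdot]$ by a constant. Thus $c$ bounds the net cost of time from below, and in proofs we always take $\beta=0$.

For $k>0$, let $p(k)$ be the unique solution $p>1$ of
\begin{equation}\label{Eqn:Exponent}
(p-1)(2p+d)\,k=1.
\end{equation}
It is continuous and decreasing in $k$, and $p(k)>2$ exactly when $k<1/(d+4)$. For $d\geq2$, we prove the following.
\begin{enumerate}
\item Assumption \ref{Ass:Quad} guarantees a finite $p$-th moment for optimal times exactly when $p<p(A/c)$ (Theorem \ref{Thm:Threshold}).
\item A smooth auxiliary value function need not have an optimal square-integrable control (Theorem \ref{Thm:Explicit}).
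\item Under Assumption \ref{Ass:Quad}, the number $p(A/c)$ determines the worst-case decay exponents of $\ehor$ and $\evar$ (Theorem \ref{Thm:Loss}).
\item Under Assumption \ref{Ass:Lin}, tails of optimal times and $\ehor$ are at most $\exp(-(I-o(1))t^{1/3})$, and the best constant is $I=\frac32\big(\frac{\pi c}{2\gamma}\big)^{2/3}$ (Theorem \ref{Thm:Stretched}).
\end{enumerate}

For an open set $D$, we write $\sigma_D:=\inf\{t\geq0\mid W_t\notin D\}$. We also write $\br{z}:=(r_0^2+|z|^2)^{1/2}$, where $r_0\geq1$ is a parameter. Note that $|\nabla\br{z}|\leq1$ and $0<\Delta\br{z}\leq d/r_0$. Constants denoted by $C$ may change from line to line.

\section{Upper Bounds via Exit Times}\label{Sec:Upper}

The goal of this section is to reduce the upper bounds to statements about exit times and to prove those statements. Here $d\geq1$ is arbitrary.

\subsection{Domination by a Time-Consistent Problem}

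For $\lambda>0$, define
\[V_t(z):=\sup_{\tau\leq t}\E^z[f(W_\tau)-\lambda\tau],\qquad D_\lambda:=\{z\mid V_t(z)>f(z)\text{ for some }t\}.\]

\begin{lem}\label{Lem:Domination}
Suppose that Assumption \ref{Ass:Quad} holds, or that Assumption \ref{Ass:Lin} holds with $\beta=0$. Let $0<\lambda\leq c$. Then $D_\lambda$ is open, and $\sigma:=\sigma_{D_\lambda}$ has the following properties.
\begin{enumerate}
\item[(a)] Under Assumption \ref{Ass:Quad}, for each $k>A/\lambda$ there is $r_0$ such that $\E^z[\sigma]\leq k\br{z}^2$ for all $z$. Under Assumption \ref{Ass:Lin}, for each $k>2\gamma/\lambda$ there is $r_0$ such that $\E^z[\sigma]\leq k\br{z}$ for all $z$.
\item[(b)] We have $v(x)=\sup_{\tau\leq\sigma}J[x,\tau]$. If $\lambda<c$, every optimal time satisfies $\tau\leq\sigma$ almost surely.
\item[(c)] If $\lambda=c$ and $g(y)=-cy$, then $\sigma$ is optimal.
\item[(d)] If $\sigma\in\T^p$ with $p>1$, then $\ehor(x,t)\leq C\,\Prob^x[\sigma>t]^{1-1/p}$, with $C$ independent of $t$.
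\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item The function $V_t(z)$ is non-decreasing in $t$. It is continuous in $(t,z)$ by the translation invariance of $W$ and dominated convergence, so $D_\lambda$ is open. By finite-horizon optimal stopping theory \cite[Section 2]{PS}, the supremum $V_n(z)$ is attained by
\[\tau_n:=\inf\{t\leq n\mid V_{n-t}(W_t)=f(W_t)\}.\]
These times increase to a limit $\tau_\infty\leq\sigma$. If $\tau_\infty<\infty$, then for each $m$ we have $V_m(W_{\tau_n})=f(W_{\tau_n})$ for all large $n$. Hence $W_{\tau_\infty}\notin D_\lambda$, and so $\tau_\infty=\sigma$.

\item The inequality $V_n\geq f$ gives $\lambda\E^z[\tau_n]\leq\E^z[f(W_{\tau_n})]-f(z)$. Under Assumption \ref{Ass:Quad}, the right side is at most $A|z|^2+2C$. Under Assumption \ref{Ass:Lin}, it is at most $2\gamma|z|+\gamma(d\,\E^z[\tau_n])^{1/2}+2C$, and we absorb the square root by Young's inequality. Letting $n\to\infty$ and taking $r_0$ large proves (a). Now \eqref{Eqn:BDG} and dominated convergence give $\E^z[f(W_\sigma)-\lambda\sigma]=\lim_nV_n(z)$, which proves (c).

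\item If $z\notin D_\lambda$, truncation shows that $\E^z[f(W_\tau)-\lambda\tau]\leq f(z)$ for every integrable $\tau$. The strong Markov property at $\sigma$ and the assumption on $g$ therefore give, for $\tau\in\T^1$,
\[J[x,\tau]-J[x,\tau\wedge\sigma]\leq(\lambda-c)\,\E^x[(\tau-\sigma)^+].\]
This proves (b).

\item Let $\tau\leq\sigma$. Since $g$ is non-increasing,
\[J[x,\tau]-J[x,\tau\wedge t]\leq\E^x[f(W_\tau)-f(W_t);\tau>t]\leq C\,\E^x\Big[1+\sup_{s\leq\sigma}|W_s|^2;\sigma>t\Big].\]
Then (d) follows from (b), H\"older's inequality and \eqref{Eqn:BDG}.\qedhere
\end{enumerate}
\end{proof}

\subsection{An Inequality for Green Operators}\label{Sec:Green}

Let $U$ be a bounded connected open set with smooth boundary, and put $T_U(z):=\E^z[\sigma_U]$. Let $P_0,P_1\in C^\infty(\overline U)$ satisfy
\[0\leq P_0\leq P_1,\qquad P_1T_U\leq\epsilon<1.\]
Let $K$ be the inverse of $-\frac12\Delta$ on $U$ with zero boundary values. Because $K1=T_U$ and $K(P_iT_U)\leq\epsilon T_U$, the series $K_i:=\sum_{n\geq0}(KP_i)^nK$ converges on bounded functions. Its sum is the symmetric, positivity preserving inverse of $-\frac12\Delta-P_i$, and
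\begin{equation}\label{Eqn:Neumann}
K_i1\leq\frac{T_U}{1-\epsilon}.
\end{equation}
We write $(\cdot,\cdot)$ for the inner product of $L^2(U)$.

\begin{lem}\label{Lem:Agmon}
Let $\phi,\psi\in C^\infty(\overline U)$ be non-negative and not identically zero, and let $S\geq0$. Suppose that there is a Lipschitz function $\xi$ on $\overline U$ such that
\[\tfrac12|\nabla\xi|^2\leq P_1-P_0,\qquad\xi\leq0\text{ on }\{\phi>0\},\qquad\xi\geq S\text{ on }\{\psi>0\}.\]
Let $Z_*>0$ satisfy $Z_*^2\geq(\phi,K_1\phi)(\psi,K_1\psi)$, and define $\ell_0,\ell_1$ by $(\phi,K_i\psi)=Z_*e^{-\ell_i}$. Then $\ell_0,\ell_1\geq0$ and
\[\ell_0^2\geq\ell_1^2+S^2.\]
\end{lem}

The proof is in the Appendix. The weaker conclusion $\ell_0\geq S$ is an Agmon estimate. We need the extra term $\ell_1^2$ to reach the exponent \eqref{Eqn:Exponent}.

We apply the lemma as follows. Given an open set $D$ and $x\in D$, fix a closed ball $\overline B(x,2\rho)\subset D$ and a smooth probability density $\phi$ supported in $B(x,\rho)$. Let $r_1$ be the maximum of $\br{\cdot}$ on $\overline B(x,2\rho)$. Suppose that $U$ contains this ball, that $\psi$ vanishes on it, and that $P_0$ is a constant in $[0,1]$. Then the Feynman-Kac formula and Harnack's inequality \cite[Theorem 8.20]{GT} give
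\begin{equation}\label{Eqn:Harnack}
\E^x\int_0^{\sigma_U}e^{P_0s}\psi(W_s)\,ds=K_0\psi(x)\leq C(\phi,K_0\psi)=CZ_*e^{-\ell_0},
\end{equation}
where $C$ depends only on $d$ and $\rho$. A connected open set is exhausted by an increasing sequence of sets $U$ as above, and their exit times increase to its exit time. Bounds on the left side of \eqref{Eqn:Harnack} which are uniform in $U$ thus extend to arbitrary open sets. They are trivial if $\psi$ vanishes on $U$.

\subsection{Self-Improvement of Bounds on Exit Times}

\begin{thm}\label{Thm:ExitQuad}
Let $D\subset\R^d$ be open, with $\E^z[\sigma_D]\leq k\br{z}^2$ for all $z$. Then $\E^x[\sigma_D^p]<\infty$ for all $x$ and all $1\leq p<p(k)$.
\end{thm}

\begin{proof}
We may assume $x\in D$ and $p>1$. For $\epsilon\in(0,1)$, put
\[\eta:=\sqrt{\frac{(d+2)^2}{4}+\frac{2\epsilon}{k}}-\frac{d+2}{2},\qquad\text{so that}\qquad\eta(\eta+d+2)=\frac{2\epsilon}{k}.\]
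Since $(2p-2)(2p+d)<2/k$, we can fix $\epsilon$ with $\eta>2p-2$.
\begin{enumerate}
\item Let $R\geq r_1$. Choose a smooth $\psi$ with values in $[0,1]$ which equals one on $\{2R\leq|z|\leq4R\}$ and vanishes outside $\{R\leq|z|\leq8R\}$. On $U\subset D$, take
\[P_0=0,\qquad P_1=\frac{\epsilon}{k\br{z}^2},\qquad\xi=\sqrt{\frac{2\epsilon}{k}}\log\frac{\br{z}}{r_1},\qquad S=\sqrt{\frac{2\epsilon}{k}}\log\frac{R}{r_1}.\]
By \eqref{Eqn:Neumann}, there is $C_1$, independent of $R$ and $U$, such that
\[(\phi,K_1\phi)\leq C_1,\qquad(\phi,K_1\psi)\leq C_1,\qquad(\psi,K_1\psi)\leq C_1(R/r_1)^{d+2}.\]
We may therefore take $Z_*=C_1(R/r_1)^{(d+2)/2}$, and then $\ell_1\geq\frac{d+2}{2}\log(R/r_1)$. Lemma \ref{Lem:Agmon} gives $\ell_0\geq(\eta+\frac{d+2}{2})\log(R/r_1)$. By \eqref{Eqn:Harnack},
\[\E^x\int_0^{\sigma_D}\mathbf 1_{\{2R\leq|W_s|\leq4R\}}\,ds\leq CR^{-\eta}.\]

\item Summing over $R=2^jr_1$ and using $\E^x[\sigma_D]<\infty$, we obtain $\E^x\int_0^{\sigma_D}|W_s|^{2p-2}ds<\infty$. By It\^o's formula,
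\[\E^x\left[|W_{\sigma_D\wedge t}|^{2p}\right]=|x|^{2p}+p(2p+d-2)\,\E^x\int_0^{\sigma_D\wedge t}|W_s|^{2p-2}ds\]
is bounded in $t$. Doob's inequality and \eqref{Eqn:BDG} complete the proof.\qedhere
\end{enumerate}
\end{proof}

For linear growth we use the following identity, which is obtained by substituting $r=R\sin^2\vartheta$:
\begin{equation}\label{Eqn:Action}
\int_0^R\sqrt{2\kappa\left(1/r-1/R\right)}\,dr=\pi\sqrt{\kappa R/2}.
\end{equation}

\begin{thm}\label{Thm:ExitLin}
Let $D\subset\R^d$ be open, with $\E^z[\sigma_D]\leq k\br{z}$ for all $z$. Then for all $x$,
\[\limsup_{t\to\infty}t^{-1/3}\log\Prob^x[\sigma_D>t]\leq-\tfrac32(\pi/k)^{2/3}.\]
\end{thm}

\begin{proof}
Assume $x\in D$. Fix $0<\kappa<1/k$, $\delta>0$ and an integer $j_0\geq4$. Put $\epsilon:=\kappa k$ and $L:=\delta t^{2/3}$, and let $t$ be large.
\begin{enumerate}
\item By the Gaussian maximal inequality, the event $\max_{s\leq t}\br{W_s}\geq j_0L$ has probability at most $C\exp(-j_0^2\delta^2t^{1/3}/(8d))$. The event that $W$ moves by more than $L$ within some unit subinterval of $[0,t]$ has probability at most $Cte^{-L^2/C}$, which is negligible on our scale. Outside these two events, $\{\sigma_D>t\}$ splits into events $E_j$, $1\leq j\leq j_0$, on which
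\[R-L\leq\max_{s\leq t}\br{W_s}<R,\qquad R:=jL.\]

\item Let $\sigma$ be the exit time from $D\cap\{\br{z}<R\}$, so that $\sigma>t$ on $E_j$. We have $\E^z[\sigma]\leq kR$ for all $z$. The Markov property gives $\E^z[\sigma^n]\leq n!(kR)^n$, and hence
\begin{equation}\label{Eqn:Khas}
\E^z\big[e^{\kappa\sigma/R}\big]\leq(1-\epsilon)^{-1}.
\end{equation}
In particular, $\Prob^x[E_j]\leq C\exp(-\kappa t^{1/3}/(3\delta))$ for $j\leq3$.

\item Let $j\geq4$. Choose a smooth $\psi$ with values in $[0,1]$ which equals one where $\br{z}\geq R-2L$ and vanishes where $\br{z}\leq R-3L$. On $E_j$ we have $\int_0^\sigma\psi(W_s)ds\geq1$. By \eqref{Eqn:Khas} and the Markov property at time $s$,
\[e^{\kappa t/R}\,\Prob^x[E_j]\leq\E^x\Big[e^{\kappa\sigma/R}\int_0^\sigma\psi(W_s)ds\Big]\leq C\,\E^x\int_0^\sigma e^{\kappa s/R}\psi(W_s)ds.\]
On $U\subset D\cap\{\br{z}<R\}$, apply Lemma \ref{Lem:Agmon} with
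\[P_0=\frac{\kappa}{R},\qquad P_1=\frac{\kappa}{\br{z}},\qquad\xi(z)=\int_{r_1}^{\br{z}}\sqrt{2\kappa(1/r-1/R)}\,dr.\]
Take for $S$ the same integral with upper limit $R-3L$. By \eqref{Eqn:Neumann}, we may take $Z_*=CR^{(d+1)/2}$. The integrand is at most $\sqrt{2\kappa/r}$, so \eqref{Eqn:Action} gives
\[\ell_0\geq S\geq\pi\sqrt{\kappa R/2}-2\sqrt{2\kappa r_1}-2\sqrt{6\kappa L}.\]
From \eqref{Eqn:Harnack} we conclude that
\[\Prob^x[E_j]\leq CR^{(d+1)/2}\exp\left(-\kappa t/R-\pi\sqrt{\kappa R/2}+2\sqrt{6\kappa\delta}\,t^{1/3}\right).\]

\item By the inequality of arithmetic and geometric means, $\kappa t/R+\pi\sqrt{\kappa R/2}\geq\frac32(\pi\kappa)^{2/3}t^{1/3}$. The upper limit in the statement is therefore at most
\[-\min\Big\{\frac{j_0^2\delta^2}{8d},\ \frac{\kappa}{3\delta},\ \frac32(\pi\kappa)^{2/3}-2\sqrt{6\kappa\delta}\Big\}.\]
Let $j_0\to\infty$, then $\delta\to0$, and then $\kappa\to1/k$.\qedhere
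\end{enumerate}
\end{proof}

\section{Perforated Domains}\label{Sec:Perforated}

In this section $d\geq2$, and we construct the sets which show that Theorems \ref{Thm:ExitQuad} and \ref{Thm:ExitLin} are sharp.

Let $\Lambda:=(\frac12,\dots,\frac12)+\mathbb Z^d$. Let $G$ be the $\mathbb Z^d$-periodic solution of
\[-\tfrac12\Delta G=\sum_{n\in\Lambda}\delta_n-1,\qquad\min G=1.\]
Thus $\frac12\Delta G=1$ off $\Lambda$, and $G=+\infty$ on $\Lambda$. Near $n\in\Lambda$, the function $G$ differs by a smooth function from $-\frac1\pi\log|z-n|$ if $d=2$, and from a positive multiple of $|z-n|^{2-d}$ if $d\geq3$.

\subsection{Comparison with a Killing Potential}

For a small and slowly varying function $a$, we compare killing on the set $\{aG\geq1\}$ with killing at rate $a$. To absorb the errors, we use $N:=G^\nu$ with $\nu:=1-1/d$. Off $\Lambda$ we have $0<N\leq G$, $|\nabla N|\leq|\nabla G|$, and
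\[-\tfrac12\Delta N=\tfrac12\nu(1-\nu)G^{\nu-2}|\nabla G|^2-\nu G^{\nu-1}.\]
As $z$ approaches $\Lambda$, we have $G=o(|\nabla G|)$ and $G^{\nu-2}|\nabla G|\to\infty$. (For $d\geq3$, the last quantity is of order $|z-n|^{-2/d}$.) By periodicity, there is $C_0>0$, depending only on $d$, such that
\begin{equation}\label{Eqn:N}
-\tfrac12\Delta N\geq G+|\nabla G|-C_0\quad\text{off }\Lambda.
\end{equation}

\begin{lem}\label{Lem:Corrector}
Let $a,b$ be positive smooth functions on an open set $O\subset\R^d$, and put
\[m:=a+C_0b,\qquad\omega:=1-aG-bN.\]
Let $\psi(s,z)$ be a positive smooth function which, for $z\in O$, satisfies $(\partial_s+\frac12\Delta)\psi\geq m\psi$ and
\begin{equation}\label{Eqn:Slow}
|\nabla a|+|\Delta a|+|\nabla b|+|\Delta b|+\frac{|\nabla\psi|}{\psi}\big(a+b+|\nabla a|+|\nabla b|\big)+m(a+b)\leq b.
\end{equation}
Then $(\partial_s+\frac12\Delta)(\psi\omega)\geq0$ wherever $z\in O$ and $\omega(z)>0$.
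\end{lem}

\begin{proof}
Put $\Theta:=G+|\nabla G|$. The product rule and \eqref{Eqn:N} give
\begin{align*}
\tfrac12\Delta\omega&\geq-m+\big(b-|\nabla a|-|\Delta a|-|\nabla b|-|\Delta b|\big)\Theta,\\
|\nabla\omega|&\leq\big(a+b+|\nabla a|+|\nabla b|\big)\Theta,\\
m\omega&\geq m-m(a+b)\Theta.
\end{align*}
Where $\omega>0$, we have $\psi^{-1}(\partial_s+\frac12\Delta)(\psi\omega)\geq m\omega+\frac12\Delta\omega-|\nabla\psi||\nabla\omega|/\psi$. This is non-negative by \eqref{Eqn:Slow}.
\end{proof}

\subsection{Quadratic Growth}

Fix $k>0$ and define
\begin{equation}\label{Eqn:Q}
Q(z):=k|z|^2-(1+kd)G(z).
\end{equation}
Then $Q\leq k|z|^2$ everywhere, and $\frac12\Delta Q=-1$ off $\Lambda$.

\begin{lem}\label{Lem:Q}
Let $x\notin\Lambda$.
\begin{enumerate}
\item[(a)] For every $\tau\in\T^1$, the variable $Q(W_\tau)$ is integrable and $\E^x[Q(W_\tau)]\geq Q(x)-\E^x[\tau]$.
\item[(b)] For $s<Q(x)$, the exit time from $\{Q>s\}$ has mean $Q(x)-s$.
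\item[(c)] There is $s_*$, depending only on $k$ and $d$, such that $x$ lies in an unbounded component of $\{Q>s\}$ whenever $Q(x)>\max\{s,s_*\}$.
\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item Let $\rho_n$ be the exit time from $\{|z|<n,\ \operatorname{dist}(z,\Lambda)>1/n\}$. Points are polar, so $\rho_n\to\infty$. For every stopping time $\tau$,
\[\E^x[Q(W_{\tau\wedge\rho_n})]=Q(x)-\E^x[\tau\wedge\rho_n].\]
Since $Q(W_{\tau\wedge\rho_n})\leq k\sup_{t\leq\tau}|W_t|^2$, Fatou's lemma and \eqref{Eqn:BDG} prove (a). For the exit time in (b), the left side is at least $s$, so the mean is at most $Q(x)-s$. Part (a) gives the reverse inequality.

\item If the component is bounded, then $Q$ attains its maximum over it at an interior point $z$. There the Hessian of $Q$ is negative semi-definite with trace $-2$, so $|D^2G(z)|\leq C$. Since $|D^2G|$ tends to infinity at $\Lambda$, periodicity gives $|\nabla G(z)|\leq C$. Now $\nabla Q(z)=0$ implies $|z|\leq C$. Hence $Q(x)\leq Q(z)\leq kC^2$, which proves (c).\qedhere
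\end{enumerate}
\end{proof}

\begin{prop}\label{Prop:Quad}
Let $\zeta(z)$ be either a constant or $\br{z}$, and let $D:=\{Q>\zeta\}$. Then $D$ has an unbounded component. For every $x$ in such a component,
\[\E^x\big[\sigma_D^{p(k)}\big]=\infty\qquad\text{and}\qquad\Prob^x[\sigma_D>t]\geq t^{-p(k)-o(1)}\quad\text{as }t\to\infty.\]
\end{prop}

\begin{proof}
The function $G$ is bounded on the first coordinate axis, so $D$ contains a half-line. Put $r:=|z|$ and $q:=2p(k)$. Equation \eqref{Eqn:Exponent} is equivalent to
\[\tfrac12q(q+d-2)=d+1/k=:\mu.\]
\begin{enumerate}
\item For large $r$, take
\[a=\frac{1+kd}{kr^2-\zeta},\qquad b=r^{-5/2},\qquad\psi=r^q-r^{q-1/4}.\]
Then $m=\mu r^{-2}+O(r^{-5/2})$. Also $\frac12\Delta r^{q-1/4}=\mu'r^{q-9/4}$ with $\mu'<\mu$. Hence
\[\tfrac12\Delta\psi-m\psi=(\mu-\mu')r^{q-9/4}+O(r^{q-5/2}).\]
The left side of \eqref{Eqn:Slow} is $O(r^{-3})$. So Lemma \ref{Lem:Corrector} applies on $O=\{r>r_2\}$ for some $r_2>1$.

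\item Define $H:=(\psi\omega-r_2^q)^+$ on $O\setminus\Lambda$, and $H:=0$ elsewhere. This function vanishes near $\partial O$ and near $\Lambda$. It is continuous, and subharmonic where it is positive, so it is subharmonic on $\R^d$. We have $H\leq r^q$. Moreover, $H$ vanishes off $D$, because $\omega>0$ implies $aG<1$.

\item The component of $x$ contains arbitrarily distant points with $\operatorname{dist}(z,\Lambda)\geq1/4$. Along such points $\omega\to1$, so $H$ is positive somewhere in this component. Killed Brownian motion has a positive transition density on the component, so $h_0:=\E^x[H(W_1);\sigma_D>1]>0$. Since $H(W_{t\wedge\sigma_D})$ is a submartingale,
\[h_0\leq\E^x\big[|W_t|^q;\sigma_D>t\big]\qquad\text{for }t\geq1.\]
If $\sigma_D$ belonged to $\T^{q/2}$, the right side would tend to zero by \eqref{Eqn:BDG}. This proves the first claim. For every $n>1$, H\"older's inequality bounds the right side by $C_nt^{q/2}\,\Prob^x[\sigma_D>t]^{1-1/n}$, which proves the second.\qedhere
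\end{enumerate}
\end{proof}

\subsection{Linear Growth}

\begin{prop}\label{Prop:Lin}
Let $0<\kappa_0<\kappa$ and $D:=\{z\mid\kappa_0G(z)<\br{z}\}$. If $r_0$ is large enough, then
\[\liminf_{t\to\infty}t^{-1/3}\log\Prob^0[\sigma_D>t]\geq-\tfrac32(\pi\kappa)^{2/3}.\]
\end{prop}

\begin{proof}
Take $a=\kappa_0/\br{z}$ and $b=(\kappa-\kappa_0)/(C_0\br{z})$, so that $m=\kappa/\br{z}\leq m_0:=\kappa/r_0$. Define
\[u(s,z):=\E^z\Big[\exp\Big(-\int_0^sm(W_{s'})ds'\Big)\Big].\]
\begin{enumerate}
\item The function $u$ is smooth and solves $u_s=\frac12\Delta u-mu$. Differentiating its definition gives $-m_0u\leq u_s\leq0$, so $|\frac12\Delta u|\leq m_0u$. Apply Harnack's inequality and the interior gradient estimate \cite[Theorems 8.20 and 3.9]{GT} on balls of radius $m_0^{-1/2}$. This gives $|\nabla u|\leq C\sqrt{m_0}\,u$, with $C$ depending only on $d$.

Let $\psi(s,z):=u(t-s,z)$. The left side of \eqref{Eqn:Slow} is at most $Cr_0^{-1/2}/\br{z}$, with $C$ independent of $t$ and $r_0$. For large $r_0$, Lemma \ref{Lem:Corrector} therefore applies on $\R^d$, and $\omega(0)\geq1/2$. The process $\psi(s,W_s)\omega(W_s)$, stopped on leaving $\{\omega>0\}\subset D$, is a submartingale with values in $[0,1]$. It vanishes at the exit time, so
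\[\Prob^0[\sigma_D>t]\geq\tfrac12u(t,0).\]

\item Put $R:=2(\kappa/\pi^2)^{1/3}$, so that $\int_0^R(2\kappa(1/r-1/R))^{-1/2}dr=1$. Then there is a strictly increasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$, $\varphi(1)=R$ and $\frac12\dot\varphi^2=\kappa(1/\varphi-1/R)$. By \eqref{Eqn:Action},
\[\int_0^1\Big(\frac12\dot\varphi^2+\frac{\kappa}{\varphi}\Big)ds=\frac{\kappa}{R}+\pi\sqrt{\kappa R/2}=\frac32(\pi\kappa)^{2/3}.\]
Shift the Brownian path by $t^{2/3}\varphi(s/t)e_1$, where $e_1$ is a unit vector. The Cameron-Martin formula, Jensen's inequality and Brownian scaling give
\[t^{-1/3}\log u(t,0)\geq-\frac12\int_0^1\dot\varphi^2ds-\kappa\int_0^1\E^0\Big[\big|\varphi(s)e_1+t^{-1/6}W_s\big|^{-1}\Big]ds.\]
Let $X$ be a standard Gaussian vector and $z\neq0$. On $B(0,|z|/2)$, the density of $z+\varepsilon X$ is at most $C|z|^{-d}$ for all $\varepsilon>0$, and it tends to zero uniformly as $\varepsilon\to0$. Since $|\cdot|^{-1}$ is locally integrable, $\E[|z+\varepsilon X|^{-1}]$ is at most $C/|z|$ and tends to $1/|z|$. By dominated convergence, the right side above tends to $-\frac32(\pi\kappa)^{2/3}$.\qedhere
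\end{enumerate}
\end{proof}

\section{Sharp Integrability of Optimal Stopping Times}\label{Sec:Sharp}

We now turn the sets of Section \ref{Sec:Perforated} into payoffs. Fix a smooth non-decreasing function $\Psi$ with $\Psi(s)=s$ for $s\geq0$ which is constant on $[-\infty,-1]$.

We use the following standard comparison twice. Suppose that $f\in C^2$, that $g(y)=-cy$, and that $\frac12\Delta f\geq c$ on an open set $D$ with $\sigma_D\in\T^1$. Then for every $\tau\in\T^1$,
\begin{equation}\label{Eqn:Improve}
v(x)-J[x,\tau]\geq J[x,\tau\vee\sigma_D]-J[x,\tau]=\E^x\int_{\tau\wedge\sigma_D}^{\sigma_D}\left(\tfrac12\Delta f(W_s)-c\right)ds.
\end{equation}
The equality is It\^o's formula. The localization is removed by \eqref{Eqn:BDG} for the terms involving $f(W)$ and by monotone convergence for the integral.

\subsection{The Finite-Variance Threshold}

\begin{thm}\label{Thm:Threshold}
Let $d\geq2$, $A,c>0$ and $p>1$. The following are equivalent.
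\begin{enumerate}
\item[(i)] $(p-1)(2p+d)A<c$.
\item[(ii)] For all $f,g$ satisfying Assumption \ref{Ass:Quad} and all $x$, every optimal time belongs to $\T^p$.
\item[(iii)] For all $f,g$ satisfying Assumption \ref{Ass:Quad} and all $x$ at which an optimal time exists, some optimal time belongs to $\T^p$.
\end{enumerate}
If (i) fails, then (iii) already fails for a smooth $f$ and $g(y)=-cy$.
\end{thm}

\begin{proof}
\begin{enumerate}
\item Condition (i) says that $p<p(A/c)$. Choose $\lambda\in(0,c)$ and $k>A/\lambda$ with $p<p(k)$. Lemma \ref{Lem:Domination} and Theorem \ref{Thm:ExitQuad} give (ii), which clearly implies (iii).

\item Suppose that $p\geq p(k)$ with $k:=A/c$. With $Q$ as in \eqref{Eqn:Q}, define
\[f(z):=-c\,\Psi\big(Q(z)-\br{z}\big),\qquad g(y):=-cy,\qquad D:=\{z\mid Q(z)>\br{z}\}.\]
The payoff is constant near each point of $\Lambda$, so it is smooth. It satisfies $-A|z|^2\leq f\leq C$. An optimal time exists by Lemma \ref{Lem:Domination}(c). Since $D\subset\{Q>0\}$, Lemma \ref{Lem:Q}(b) gives $\sigma_D\in\T^1$. On $D$ we have $\frac12\Delta f=c+\frac c2\Delta\br{z}>c$. By \eqref{Eqn:Improve}, every optimal time satisfies $\tau\geq\sigma_D$. If $x$ lies in an unbounded component of $D$, Proposition \ref{Prop:Quad} shows that $\tau\notin\T^p$.\qedhere
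\end{enumerate}
\end{proof}

Take $p=2$. If $c>(d+4)A$, every optimal time is generated by a square-integrable control. If $c\leq(d+4)A$, it can happen that optimal times exist and none is generated in this way.

\subsection{A Smooth Value Function without Optimal Controls}

The construction of optimal times in \cite{Miller} is tied to the regularity of $w$. The next example shows that smoothness of $w$ is not enough. It is solved by combining a Wald-type relation with Jensen's inequality, in the spirit of \cite{GP}.

Fix $A,c_0>0$. Put $k:=A/c_0$ and $\theta:=4\pi/(1+kd)$, let $Q$ be as in \eqref{Eqn:Q}, and define
\begin{equation}\label{Eqn:Payoff}
f:=-\Phi(Q),\qquad\Phi(s):=\frac{c_0}{\theta}\log\big(1+e^{\theta s}\big),\qquad\Phi(-\infty):=0.
\end{equation}
The function $\Phi$ is strictly convex, and $\Phi'$ increases from $0$ to $c_0$. In particular, $-A|x|^2-C\leq f\leq0$.

\begin{thm}\label{Thm:Explicit}
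Let $d\geq2$ and let $f$ be given by \eqref{Eqn:Payoff}. Then
\[w(x,y)=-\Phi\big(Q(x)-y\big).\]
This function belongs to $C^\infty(\R^d\times[0,\infty))$ and solves \eqref{Eqn:HJB} at every point. If $Q(x)>s_*$ and $y>0$, the supremum $w(x,y)$ is attained by exactly one stopping time, and this time belongs to $\T^p$ if and only if $p<p(k)$. The set $\{Q\leq s_*\}$ has asymptotic density zero.

In particular, if $c_0\leq(d+4)A$, there is no optimal square-integrable control at any $(x,y)$ with $Q(x)>s_*$ and $y>0$.
\end{thm}

\begin{proof}
Write $\bar w(x,y):=-\Phi(Q(x)-y)$.
\begin{enumerate}
\item Near $n\in\Lambda$, the function $e^{\theta Q}$ is a smooth function times $|x-n|^4$ if $d=2$, and times $\exp(-C|x-n|^{2-d})$ if $d\geq3$. So $\bar w$ is smooth. For $x\in\Lambda$, its derivatives up to order two vanish and \eqref{Eqn:HJB} holds. For $x\notin\Lambda$, we have $\bar w_y=\Phi'$, and the bracket in \eqref{Eqn:HJB} equals
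\[\Phi'-\tfrac12\Phi''\,|\alpha-\nabla Q(x)|^2,\]
with $\Phi'$ and $\Phi''$ evaluated at $Q(x)-y$. Thus \eqref{Eqn:HJB} holds, with maximizer $\alpha=\nabla Q(x)$.

\item Let $x\notin\Lambda$ and $\E^x[\tau]=y>0$. By Jensen's inequality and Lemma \ref{Lem:Q}(a),
\[\E^x[\Phi(Q(W_\tau))]\geq\Phi\big(\E^x[Q(W_\tau)]\big)\geq\Phi(Q(x)-y).\]
Equality holds throughout exactly when $Q(W_\tau)=Q(x)-y$ almost surely. The exit time $\tau_{x,y}$ from $\{Q>Q(x)-y\}$ has this property, and it has mean $y$ by Lemma \ref{Lem:Q}(b). Any other maximizer is at least $\tau_{x,y}$ and has the same mean, so it equals $\tau_{x,y}$.

For $x\in\Lambda$, wait for a time $\varepsilon<y$ and then use the rule just found. This gives $0\geq w(x,y)\geq\E^x[\bar w(W_\varepsilon,y-\varepsilon)]$, and the right side tends to zero with $\varepsilon$. The case $y=0$ is trivial. Hence $w=\bar w$ everywhere.

\item By Lemma \ref{Lem:Q}(b), the expected exit time from $\{Q>s\}$ is at most $k|z|^2+|s|$ at every starting point $z$. Theorem \ref{Thm:ExitQuad} gives $\tau_{x,y}\in\T^p$ for $p<p(k)$. If $Q(x)>s_*$, Lemma \ref{Lem:Q}(c) and Proposition \ref{Prop:Quad} give $\tau_{x,y}\notin\T^{p(k)}$. Finally, $G$ is periodic and finite almost everywhere. So the volume of $\{Q\leq s_*\}$ in the unit cube around $n\in\Lambda$ tends to zero as $|n|\to\infty$.\qedhere
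\end{enumerate}
\end{proof}

\subsection{The Cost of Bounding the Horizon or the Control}

\begin{thm}\label{Thm:Loss}
Let $d\geq2$, $A,c>0$ and $p_*:=p(A/c)$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{Ass:Quad}, for every $x$ and as $t,M\to\infty$,
\[\ehor(x,t)\leq t^{-(p_*-1)+o(1)},\qquad\text{and, if }p_*<2,\qquad\evar(x,M)\leq M^{-\frac{p_*-1}{2-p_*}+o(1)}.\]
\item[(b)] Let $p>p_*$, and let $g\in C^1$ be any concave function with $g'(0)=-c$. There are a smooth $f$ satisfying Assumption \ref{Ass:Quad} and a point $x$ such that, for all large $t$ and $M$,
\[\ehor(x,t)\geq t^{-(p-1)},\qquad\text{and, if }p<2,\qquad\evar(x,M)\geq M^{-\frac{p-1}{2-p}}.\]
At this point the optimal time is unique and does not belong to $\T^p$.
\end{enumerate}
\end{thm}

\begin{proof}
\begin{enumerate}
\item Let $1<p<p_*$. By Lemma \ref{Lem:Domination}(a) and Theorem \ref{Thm:ExitQuad}, the time $\sigma:=\sigma_{D_c}$ belongs to $\T^p$. Lemma \ref{Lem:Domination}(d) and Markov's inequality give $\ehor(x,t)\leq Ct^{1-p}$. The proof of that lemma obtains this bound from the times $\tau\wedge t$ with $\tau\leq\sigma$. If $p<2$, their second moments are at most $t^{2-p}\E^x[\sigma^p]$. Taking $t$ to be a small multiple of $M^{1/(2-p)}$ gives $\evar(x,M)\leq CM^{-(p-1)/(2-p)}$. This proves (a).

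\item For (b), choose $c_0>c$ with $p(A/c_0)<p$, and let $f$ be given by \eqref{Eqn:Payoff}. Choose $x$ with $Q(x)>s_*$ and $\Phi'(Q(x))>c$. The function $w(x,\cdot)+g$ is strictly concave, has positive slope at zero, and tends to $-\infty$. It therefore has a unique maximizer $y^*>0$. By Theorem \ref{Thm:Explicit}, the only optimal time is $\tau_{x,y^*}$, and it does not belong to $\T^p$.

\item Put $s_0:=Q(x)-y^*$, so that $\Phi'(s_0)=-g'(y^*)$. Fix $s_1\in(s_0,Q(x))$. Let $\sigma$ be the exit time from $\{Q>s_1\}$, and let $\eta:=\Phi'(s_1)-\Phi'(s_0)>0$. For every $\tau\in\T^1$,
\begin{align*}
v(x)-J[x,\tau]&\geq\E^x[\Phi(Q(W_\tau))]-\Phi(s_0)+\Phi'(s_0)\left(\E^x[\tau]-y^*\right)\\
&\geq\E^x\big[\Phi(Q(W_\tau))-\Phi(s_0)-\Phi'(s_0)(Q(W_\tau)-s_0)\big]\\
&\geq\eta\,\E^x[(Q(W_\tau)-s_1)^+]\\
&\geq\eta\,\E^x[(\sigma-\tau)^+].
\end{align*}
Here we used, in order, the concavity of $g$, Lemma \ref{Lem:Q}(a), the convexity of $\Phi$, and Lemma \ref{Lem:Q}(b) with the strong Markov property at $\tau$.

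\item By Proposition \ref{Prop:Quad}, $t^{p-1}\E^x[(\sigma-t)^+]\geq t^p\,\Prob^x[\sigma>2t]\to\infty$. This gives the bound on $\ehor$. If $\E^x[\tau^2]\leq M$, then $(\tau-t)^+\leq\tau^2/(4t)$ yields
\[\E^x[(\sigma-\tau)^+]\geq\E^x[(\sigma-t)^+]-\frac{M}{4t}.\]
For $t=M^{1/(2-p)}$, the last term equals $\frac14t^{1-p}$, and the bound on $\evar$ follows.\qedhere
\end{enumerate}
\end{proof}

Thus, when $c<(d+4)A$, the second moment needed for an $\varepsilon$-optimal time grows in the worst case like a power of $1/\varepsilon$, with critical exponent $(2-p_*)/(p_*-1)$. This exponent tends to infinity as $c/A\to0$.

\subsection{Payoffs within Linear Distance of a Quadratic}

\begin{thm}\label{Thm:Stretched}
Let $d\geq2$, $\beta\geq0$ and $\gamma,c>0$, and put $I:=\frac32\big(\frac{\pi c}{2\gamma}\big)^{2/3}$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{Ass:Lin}, for every $x$ we have $\ehor(x,t)\leq\exp(-(I-o(1))t^{1/3})$ as $t\to\infty$. The same bound holds for $\Prob^x[\tau>t]$ whenever $\tau$ is optimal.
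\item[(b)] For every $I'>I$, there are a smooth $f$ and a linear $g$ satisfying Assumption \ref{Ass:Lin} with the following properties at $x=0$. An optimal time exists, and for all large $t$ and every optimal $\tau$,
\[\Prob^0[\tau>t]\geq e^{-I't^{1/3}},\qquad\ehor(0,t)\geq e^{-I't^{1/3}}.\]
\end{enumerate}
\end{thm}

\begin{proof}
As explained in Section \ref{Sec:Formulation}, we may take $\beta=0$.
\begin{enumerate}
\item Let $\lambda\in(0,c)$ and $k>2\gamma/\lambda$. By Lemma \ref{Lem:Domination}(a), Theorem \ref{Thm:ExitLin} applies to $D_\lambda$. In particular, its exit time has all moments. Part (a) follows from Lemma \ref{Lem:Domination}(b) and (d) on letting $p\to\infty$, $\lambda\to c$ and $k\to2\gamma/c$.

\item Choose $\delta>0$ and $\kappa>\kappa_0:=(c+2\delta)/(2\gamma)$ such that $\frac32(\pi\kappa)^{2/3}<I'$. Let $r_0\geq\gamma d/(2\delta)$ be large enough for Proposition \ref{Prop:Lin}. Define
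\[F(z):=2\gamma\big(\br{z}-\kappa_0G(z)\big),\qquad f(z):=\gamma\br{z}-\Psi(F(z)),\qquad g(y):=-cy.\]
Then $f$ is smooth and $|f|\leq\gamma\br{z}+C$, so Assumption \ref{Ass:Lin} holds. The set $D:=\{F>0\}$ is the one in Proposition \ref{Prop:Lin}. On $D$,
\[\tfrac12\Delta F\leq\frac{\gamma d}{r_0}-c-2\delta\leq-c,\qquad\tfrac12\Delta f\geq c+2\delta-\frac{\gamma d}{2r_0}\geq c+\delta.\]
The first inequality and It\^o's formula give $\E^0[\sigma_D]\leq F(0)/c$. The second and \eqref{Eqn:Improve} then give
\[v(0)-J[0,\tau]\geq\delta\,\E^0[(\sigma_D-\tau)^+].\]
So every optimal time is at least $\sigma_D$, and $\ehor(0,t)\geq\delta\,\Prob^0[\sigma_D>t+1]$. Proposition \ref{Prop:Lin} gives both lower bounds, and Lemma \ref{Lem:Domination}(c) gives existence.\qedhere
\end{enumerate}
\end{proof}

When $\beta>0$, the payoff in (b) is bounded from above, as is required in \cite{Miller}.

\section{Connections and Concluding Remarks}\label{Sec:Remarks}

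\subsection{The Role of the Hypotheses}

The lower bounds require $d\geq2$. On the line, Lemma \ref{Lem:Domination}(a) forces every component of $D_\lambda$ to be a bounded interval. Under either assumption, every optimal time then has an exponential moment. So in the one-dimensional setting of \cite{Miller}, and with a positive cost of time, the restriction to finite variance discards no optimal time.

The positive cost of time cannot be dropped, even for bounded payoffs. Let $d\geq2$, $f=-\min\{1,Q^+\}$ and $g=0$, and let $Q(x)>\max\{0,s_*\}$. The exit time from $\{Q>0\}$ is then the smallest optimal time. It has no moment of order $p(k)$, and $p(k)\to1$ as $k\to\infty$.

\subsection{Bounds on the Extra State Variable}\label{Sec:Martingale}

The hypothesis of Theorem \ref{Thm:ExitQuad} says that Miller's state variable $Y_t=\E^x[\tau-t\mid\mathcal F_t]$ stays below $k\br{W_t}^2$ for $t<\tau$. For stopping times which are not exit times, this bound does not imply the conclusion. Let $d=2$ and $|x|=1$, and consider the rule of Az\'ema-Yor type \cite{AY}
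\[\tau:=\inf\{t\geq0\mid|W_t|\leq e^{-1/4}W^*_t\},\qquad W_t^*:=\max_{s\leq t}|W_s|.\]
Since $\log|W|$ is a time-changed Brownian motion, $\log W^*_\tau$ is exponential with mean $1/4$. Thus $\E^x[(W^*_\tau)^2]=2$ and $\E^x[(W^*_\tau)^4]=\infty$, and $\tau\in\T^1\setminus\T^2$ by \eqref{Eqn:BDG}. For $t<\tau$, put $u:=\frac14+\log(|W_t|/W_t^*)\in(0,\frac14]$. The conditional probability of returning to the maximum before $\tau$ is $4u$, so
\[|W_t|^2+2Y_t=\E^x\big[|W_\tau|^2\mid\mathcal F_t\big]=(1+4u)e^{-2u}|W_t|^2\leq2e^{-1/2}|W_t|^2.\]
Hence $Y_t\leq0.107\,|W_t|^2$. For an exit time, any constant below $1/6$ would force finite variance.

\subsection{Connection to Hardy Spaces}

By Burkholder's theorem \cite{Burkholder}, the Hardy number of a plane domain $D$ is the supremum of those $q$ for which $\E^x[\sigma_D^{q/2}]<\infty$. For $d=2$ we have $2p(k)=\sqrt{4+2/k}$. Theorem \ref{Thm:ExitQuad} therefore says that a plane domain with $\E^z[\sigma_D]\leq k|z|^2+C$ has Hardy number at least $\sqrt{4+2/k}$. By Lemma \ref{Lem:Q}(b) and Proposition \ref{Prop:Quad}, an unbounded component of $\{Q>0\}$ gives equality for every $k>0$. These domains are infinitely connected. We do not know the best bound for simply connected domains, or the analogue of Theorem \ref{Thm:Threshold} for the general diffusions of \cite[Section 5.1]{Miller}.

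\appendix
\section{Proof of Lemma \ref{Lem:Agmon}}

We interpolate between the two potentials and derive a differential inequality for the decay rate.

\begin{proof}[Proof of Lemma \ref{Lem:Agmon}]
For $\vartheta\in[0,1]$, put $P_\vartheta:=P_0+\vartheta(P_1-P_0)$, and let $K_\vartheta$ be the corresponding Green operator. Define
\[u:=K_\vartheta\phi,\qquad h:=K_\vartheta\psi,\qquad Z(\vartheta):=(\phi,h)=(\psi,u),\qquad\ell(\vartheta):=\log\frac{Z_*}{Z(\vartheta)}.\]
\begin{enumerate}
\item By elliptic regularity, $u,h\in C^\infty(\overline U)$. Both are superharmonic, positive in $U$ and zero on $\partial U$. By Hopf's lemma, their normal derivatives do not vanish, so $\chi:=\log(h/u)$ is smooth on $\overline U$. The resolvent identity shows that $Z$ is continuously differentiable, with
\begin{equation}\label{Eqn:Zprime}
Z'=\int_U(P_1-P_0)uh\geq\frac12\int_Uuh|\nabla\xi|^2.
\end{equation}

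\item The vector field $\frac12uh\nabla\chi=\frac12(u\nabla h-h\nabla u)$ vanishes on $\partial U$ and has divergence $h\phi-u\psi$. So for every Lipschitz function $F$,
\begin{equation}\label{Eqn:Flow}
\frac12\int_Uuh\,\nabla\chi\cdot\nabla F=\int_UF\,(u\psi-h\phi).
\end{equation}
Taking $F=\xi$ gives
\begin{equation}\label{Eqn:Distance}
\frac12\int_Uuh\,\nabla\chi\cdot\nabla\xi\geq SZ.
\end{equation}

\item Now take $F=\chi$ in \eqref{Eqn:Flow}. Apply Jensen's inequality to the probability densities $u\psi/Z$ and $h\phi/Z$ to obtain
\begin{equation}\label{Eqn:Energy}
\begin{aligned}
\frac12\int_Uuh|\nabla\chi|^2&=\int_Uu\psi\log\frac hu+\int_Uh\phi\log\frac uh\\
&\leq Z\log\frac{(\psi,h)(\phi,u)}{Z^2}\leq2Z\ell.
\end{aligned}
\end{equation}
The last step uses $h\leq K_1\psi$ and $u\leq K_1\phi$, which follow from the series for $K_\vartheta$. In particular, $\ell\geq0$.

\item By \eqref{Eqn:Distance}, the Cauchy-Schwarz inequality, \eqref{Eqn:Zprime} and \eqref{Eqn:Energy}, we have $S^2Z^2\leq2Z\ell Z'$. Since $\ell'=-Z'/Z$, this reads
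\[-(\ell^2)'\geq S^2.\]
Integration over $[0,1]$ gives $\ell_0^2\geq\ell_1^2+S^2$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
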